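# Bayesian Learning with Hidden Traffic: How Rare Can Wrong Cascades Be?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Bayesian observational learning on a platform that records purchases but not visits. There are two equally likely states, and private signals take finitely many values, none of them conclusive. With independent arrivals, the wrong cascade probability is bounded away from zero. We allow any commonly known arrival process that is independent of the state and the signals. We show that a suitable process makes wrong cascades arbitrarily rare in both states, although every agent is rational and sees every purchase. If arrivals are independent given a hidden variable with at most $R$ bits of entropy, the smallest possible error probability is $\Theta(2^{-\kappa R})$. Here $\kappa=\log(1-p)/\log(1-q)$, and $p,q$ are the probabilities of the most favorable signal for a good and a bad item. The process attaining this order is tailored to the signal law. It is i.i.d. after a launch period of length polynomial in the inverse error, and polynomial length is necessary. No arrival process attains zero error. For symmetric binary signals, one wave of visitors with a suitably uncertain pace makes the error arbitrarily small, with no tuning to the signal quality.**

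## I. Introduction

An on-line store often shows how an item has sold, while hiding how many visitors looked at it and left. Visitors who infer quality from such a record are engaged in Bayesian observational learning. The basic result of this field is negative [2], [3]. A few early actions can outweigh any private signal, and the resulting *information cascade* is wrong with a probability that does not shrink as more agents arrive. In the standard model, complete learning requires signals of unbounded strength [4].

Le, Subramanian and Berry [1] asked how uncertainty about visits changes this picture. In their model an agent arrives in each slot independently with probability $a$, and an empty slot may be either a refusal or an absence. They found that the wrong cascade probability is not monotone in $a$. Slightly lowering $a$ from 1 helps when the item is good, but hurts when it is bad.

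Herrera and Hörner [5] studied a continuous-time model with unrecorded refusals. There, hiding refusals can make cascades more or less likely, and learning is still complete only for unbounded signals. Guarino, Harmgart and Huck [6] showed that agents who see only the number of adopters, and do not know their own position, cascade only on adoption. Uncertain positions [7] and noisy or garbled records [8]–[10] have also been studied.

These works leave open how much uncertainty about arrivals can help. We answer this for every finite signal alphabet with no conclusive signal, by optimizing over the arrival process. The process must be exogenous: it cannot react to the item's value, the signals or the sales. We measure its uncertainty by the entropy $R$ of a hidden traffic profile, given which arrivals are independent. The model of [1] has $R=0$.

Our main result is that the least possible wrong cascade probability has order $2^{-\kappa R}$, for an explicit exponent $\kappa>1$. Thus arrival uncertainty alone can almost eliminate wrong cascades. For the binary signals of [1] with accuracy $0.7$, we have $\kappa\approx3.38$, so asymptotically each bit is worth a factor of about ten. We also show that zero error is impossible, and that positively dependent traffic cannot even approach it. The optimal process is engineered, but for symmetric binary signals we prove that a simple wave of visitors of unknown pace also achieves arbitrarily small error.

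The mechanism is that a good item with light traffic sells at the same rate as a bad item with heavy traffic. If these two explanations stay balanced, agents keep acting on their signals, and evidence accumulates in the record without starting a cascade. Later, an agent learns from her own arrival time what the traffic was. She can then read the evidence, and her action makes it public.

Known remedies for bounded signals restrict who observes whom [11], [12], add agents who ignore the history [13], or let agents ask questions [14]. We use none of these, but we borrow three ideas. Two states that generate the same actions are *confounded*, as in [4]. An agent who is unsure of her position reads little into an absence of sales, as in [6]. An agent's incentives can be set by pooling situations that she cannot tell apart, as in [15].

Section II gives the model and Section III its basic properties. Section IV contains the main results and their proofs, and Section V concludes.

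## II. Model

Time is divided into slots $n=1,2,\dots$. The item's value $V$ is good ($G$) or bad ($B$) with equal probability, and $\mathbb P_G,\mathbb P_B$ are the conditional laws. Buying pays $1/2$ if $V=G$ and $-1/2$ if $V=B$. Declining pays $0$. Each agent therefore minimizes her probability of acting wrongly.

Given $V$, private signals are i.i.d. on a finite alphabet with law $f_V$. The laws $f_G\ne f_B$ are strictly positive. We merge signals that have the same likelihood ratio $f_G/f_B$. The *top signal* has the largest ratio, and $p$ and $q$ are its probabilities under $G$ and $B$, so $0<q<p<1$. Let $\rho'$ be the second largest ratio and $r<1$ the smallest. Put

$$\rho=\frac pq,\qquad \Gamma=\frac{\rho}{\rho'}>1,\qquad \Delta=p-q,\qquad \kappa=\frac{\log(1-p)}{\log(1-q)}>1 .$$

For the symmetric binary signals of [1], $q=1-p$, $r=1/\rho$ and $\Gamma=\rho^2$.

Let $X_n=1$ if an agent is present in slot $n$, and $X_n=0$ otherwise. An *arrival process* is any random sequence $X=(X_n)$ that is independent of $V$ and the signals and almost surely has infinitely many ones. Its law is common knowledge.

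The record of slot $n$ is $O_n=Y$ after a purchase and $O_n=E$ (empty) otherwise. Write $H_n=(O_1,\dots,O_n)$. An agent in slot $n$ knows $H_{n-1}$, her signal, and the fact that she is present. If indifferent, she buys with a fixed probability that may depend on her signal.

The *error probability* is

$$P_e=\tfrac12\mathbb P_G[\text{infinitely many agents decline}]+\tfrac12\mathbb P_B[\text{infinitely many agents buy}].$$

When a permanent cascade occurs almost surely, as in [1], this is the wrong cascade probability.

An arrival process has *entropy at most $R$* if there is a discrete variable $W$, the *profile*, with Shannon entropy at most $R$ bits, given which the $X_n$ are independent. The pair $(W,X)$ is independent of $V$ and the signals. This is the common entropy of [16], applied to the whole sequence.

Fix $a\in(0,1]$. An arrival process is a *launch of length $T$* if $(X_n)_{n>T}$ is i.i.d. Bernoulli($a$) and independent of $X_1,\dots,X_T$. After slot $T$ it is thus the process of [1]. The launch *succeeds* if, in every slot after $T$, an agent would act correctly whatever her signal. Hence $P_e\le\mathbb P[\text{the launch fails}]$.

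The positive constants $c,C$, and those in $O(\cdot)$, depend only on the signal law and the tie-breaking rule. They may change from line to line.

## III. Model Properties and Bayesian Updates

### A. Agents' decision rule

With dependent arrivals, an agent's own presence is evidence about past refusals. For a history $h$ of length $n-1$, define

$$g(h)=\mathbb P_G[H_{n-1}=h,\,X_n=1],\qquad b(h)=\mathbb P_B[H_{n-1}=h,\,X_n=1].$$

These vanish together. An agent with signal $s$ buys if $f_G(s)g>f_B(s)b$ and declines if the reverse inequality holds. The *index*

$$I(h)=\frac{p\,g(h)}{q\,b(h)}$$

is her posterior odds of $G$ after the top signal. We call the slot *closed* if $I<1$ or $b=0$, and *selective* if $1<I<\Gamma$.

Let $x(h)$ and $y(h)$ be her probabilities of buying under $G$ and $B$, with $x=y=0$ if $b=0$. Writing $x_i$ for the value in slot $i$ along $h$, we have

$$\mathbb P_G[h\mid X]=\prod_{i:\,O_i=Y}X_ix_i\prod_{i:\,O_i=E}(1-X_ix_i).\tag{1}$$

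The same formula holds under $B$ with $y_i$ in place of $x_i$.

**Lemma 1.** *For every history $h$ with $b(h)>0$:*

1. *$\mathbb P_G[hY]-\mathbb P_B[hY]\ge(pg-qb)^+$.*
2. *$x\ge y$ and $1-x\ge r(1-y)$.*
3. *If $I<\Gamma$, then $(x,y)=(tp,tq)$ for some $t\in[0,1]$. Here $t=0$ in a closed slot and $t=1$ in a selective slot.*
4. *If $h$ contains no purchase, then $g\le b$.*

*Proof.* 1) The left side equals $\sum_s(f_G(s)g-f_B(s)b)^+$.

2) The difference $x-y$ is the covariance, under $f_B$, of the likelihood ratio and the probability of buying. The latter is nondecreasing in the former, so $x\ge y$. The second inequality follows from $f_G\ge rf_B$.

3) If $I<\Gamma$, then $\rho'g<b$, so only an agent with the top signal can buy.

4) This follows from (1) and part 2. □

### B. From an accurate record to a correct cascade

**Lemma 2.** *For a launch of length $T$ and any function $\hat V$ of $H_T$, the launch fails with probability at most $C\,\mathbb P[\hat V\ne V]$.*

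*Proof.* For $n>T$, $X_n$ is independent of $(V,H_{n-1})$, so $g/b$ equals the public odds. As signals are bounded, there is $c_0>0$ such that the agent follows $\hat V$ whatever her signal if $\mathbb P[V\ne\hat V\mid H_{n-1}]<c_0$. These conditional probabilities form a nonnegative martingale with mean $\mathbb P[\hat V\ne V]$. By Doob's inequality, they ever reach $c_0$ with probability at most $\mathbb P[\hat V\ne V]/c_0$. If they never do and $\hat V=V$, the launch succeeds. □

### C. Positively dependent arrivals

Call an arrival process *positively dependent* if the mass function $\mu$ of each $(X_1,\dots,X_n)$ satisfies $\mu(v\vee v')\mu(v\wedge v')\ge\mu(v)\mu(v')$. Examples are independent arrivals with time-varying rates, i.i.d. arrivals with an unknown rate, and positively correlated two-state Markov chains. The FKG inequality [17] states that increasing functions are nonnegatively correlated under any such $\mu$.

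**Proposition 1.** *Every positively dependent arrival process has $P_e\ge r/(2\rho)$.*

*Proof.* We show by induction that $\mathbb P_G[h]\ge(r/\rho)\mathbb P_B[h]$ for all $h$. By Lemma 1, this holds after any purchase, and closed slots preserve it. It remains to pass from $h$ to $hE$ when $I(h)\ge1$.

Let $h$ have length $n-1$. By (1), the law of $(X_1,\dots,X_n)$ given $G$ and $h$ is $\mu$ times a product of functions of single coordinates. It therefore satisfies the FKG condition. Since $x_i\ge y_i$, the law given $B$ and $h$ has an increasing density with respect to it. Hence $\mathbb P_B[X_n=1\mid h]\ge\mathbb P_G[X_n=1\mid h]$, and the induction hypothesis gives

$$\mathbb P_G[h]-g\ge(r/\rho)(\mathbb P_B[h]-b).$$

Also $(1-x)g\ge(r/\rho)(1-y)b$, because $g\ge b/\rho$. Adding the two inequalities proves the claim for $hE$.

Let $F$ be the event that there are finitely many purchases. Then $\mathbb P_G[F]\ge(r/\rho)\mathbb P_B[F]$, so $2P_e\ge\mathbb P_G[F]+1-\mathbb P_B[F]\ge r/\rho$. □

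## IV. Analysis and Results

Without positive dependence, the floor of Proposition 1 disappears. The next theorem is our main result.

**Theorem 1.** *For every signal law as in Section II, there are $c,C>0$ such that for all $R\ge0$:*

1. *Every arrival process of entropy at most $R$ has $P_e\ge c\,2^{-\kappa R}$.*
2. *For every $a\in(0,1]$, some launch of entropy at most $R$ and length at most $2^{CR}$ fails with probability at most $C\,2^{-\kappa R}$. In particular, it has $P_e\le C\,2^{-\kappa R}$.*

The exponent can be read as follows. Incentives force a bad item to remain unsold with probability at least of order $2^{-R}$. A run of $m$ refusals in selective slots has probability $(1-q)^m$ for a bad item, and the $\kappa$-th power of this for a good one. Part 2 shows that all other sources of error can be made as small as this one.

### A. Lower bounds

Let $\tau\le\infty$ be the slot of the first purchase, and let $\sigma=\mathbb P_B[\tau=\infty]$. Note that $P_e\ge\frac12\mathbb P_G[\tau=\infty]$.

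In this subsection, a subscript $n$ refers to the history of $n-1$ empty slots. Call slot $n$ *wide* if $b_n>0$ and $I_n\ge\Gamma$, and *narrow* otherwise. In a narrow slot, $(x_n,y_n)=(t_np,t_nq)$ with $t_n\in[0,1]$. Consider

$$d_n=\mathbb P_B[\tau>n]-\mathbb P_G[\tau>n]=\sum_{i\le n}\big(\mathbb P_G[\tau=i]-\mathbb P_B[\tau=i]\big).$$

By Lemma 1, every term is nonnegative, and the term of a wide slot $i$ is at least $q(\Gamma-1)b_i$. The limit of $d_n$ is at most $\sigma$. With $C_0=1/(q(\Gamma-1))$, it follows that

$$d_n\le\sigma\ \text{ for all }n,\qquad \sum_{n\text{ wide}}b_n\le C_0\sigma .\tag{2}$$

**Lemma 3.** *Every arrival process satisfies $\mathbb P_G[\tau=\infty]\ge c\,\sigma^\kappa$.*

*Proof.* Let $N$ be the number of arrivals in wide slots. By (2), $\mathbb E_B[N;\tau=\infty]\le C_0\sigma$. Markov's inequality gives $\mathbb P_B[\tau=\infty,\,N\le2C_0]\ge\sigma/2$.

Let $\Pi_V=\mathbb P_V[\tau=\infty\mid X]$. For $t\in[0,1]$ we have $1-tp\ge(1-tq)^\kappa$, since the right side is convex and equality holds at both ends. In a wide slot, $1-x_n\ge r(1-y_n)\ge r(1-y_n)^\kappa$. So (1) gives $\Pi_G\ge r^N\Pi_B^\kappa$ whenever $N$ is finite. By Jensen's inequality,

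$$\mathbb E[\Pi_G]\ge r^{2C_0}\,\mathbb E\big[(\Pi_B\mathbf 1\{N\le2C_0\})^\kappa\big]\ge r^{2C_0}(\sigma/2)^\kappa .\qquad\square$$

*Proof of Theorem 1, part 1.* Some profile $w$ has probability $\mu_w\ge2^{-R}$. By Lemma 3, it suffices to show that $\sigma\ge c\mu_w$.

Put $u_i=t_i\,\mathbb P[X_i=1\mid W=w]$ for narrow $i$, and $u_i=0$ for wide $i$. Let

$$\Phi_G(n)=\prod_{i\le n}(1-pu_i),\qquad \Phi_B(n)=\prod_{i\le n}(1-qu_i).$$

Given $V$ and $W=w$, the events "slot $i$ would produce a purchase after an empty history" are independent. Therefore

$$\mathbb P_G[\tau>n\mid w]\le\Phi_G(n),\qquad \mathbb P_B[\tau>n\mid w]\ge\Phi_B(n)-\mathbb P_B[\tau\text{ is wide}\mid w].$$

By (2), the last probability is at most $C_0\sigma/\mu_w$. Every other profile contributes a nonnegative amount to $d_n$, since $x_i\ge y_i$. Hence

$$\mu_w\big(\Phi_B(n)-\Phi_G(n)\big)\le(1+C_0)\sigma,\qquad \mu_w\Phi_B(\infty)\le(1+C_0)\sigma.\tag{3}$$

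For $u\in[0,1]$ we have $1-qu\ge(1-q)^u$ and $(1-pu)/(1-qu)\le e^{-\Delta u}$. If $\sum_iu_i\le1$, then $\Phi_B(\infty)\ge1-q$. Otherwise choose $n$ with $1\le\sum_{i\le n}u_i\le2$. Then $\Phi_B(n)-\Phi_G(n)\ge(1-q)^2(1-e^{-\Delta})$. In both cases (3) gives $\sigma\ge c\mu_w$. □

The same tools apply with no bound on the entropy.

**Theorem 2.** *For the signals of Section II, every arrival process has $P_e>0$. Moreover, if some function of $H_T$ equals $V$ with probability at least $1-\epsilon$, where $0<\epsilon\le1/4$, then $T\ge c\,\epsilon^{-1/\kappa}$. In particular, this bound holds for a launch of length $T$ that fails with probability at most $\epsilon$.*

*Proof.* If $n$ is wide, then $\mathbb P_G[\tau=n]\le g_n\le b_n\le C_0\sigma$. If $n$ is narrow, then (1) gives

$$\mathbb P_B[\tau>n\mid X]-\mathbb P_G[\tau>n\mid X]\ge\mathbb P_G[\tau>n-1\mid X]\,X_n(x_n-y_n).$$

Taking expectations, $\sigma\ge g_n(x_n-y_n)=(1-1/\rho)\,\mathbb P_G[\tau=n]$. So Lemma 3 yields

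$$\mathbb P_G[\tau=\infty]\ge c\,\sup_{n<\infty}\mathbb P_G[\tau=n]^\kappa .\tag{4}$$

The two sides cannot both vanish, so $P_e>0$.

Since $d_T\ge0$, any function of $H_T$ errs with probability at least $\frac12\mathbb P_G[\tau>T]$. Thus $\mathbb P_G[\tau>T]\le2\epsilon\le1/2$, and some $n\le T$ has $\mathbb P_G[\tau=n]\ge1/(2T)$. Now (4) gives $2\epsilon\ge c(2T)^{-\kappa}$. For a launch, use as the function of $H_T$ the action of an agent with the top signal in slot $T+1$. □

### B. A launch of optimal order

The launch sends a block of $m$ agents, starting at an uncertain time. Their first purchase opens a long stretch of selective slots, whose traffic level is correlated with the number of hidden refusals before that purchase. A bad item suffers more refusals, and so tends to meet heavier traffic. We choose the correlation so that this cancels its lower conversion rate.

*Traffic levels.* Fix an integer $i_0$ such that $\bar p=(1-p)^{i_0}$ and $\bar q=(1-q)^{i_0}$ satisfy $\bar q/\bar p>\rho^2$. Fix $\theta$ with $(1-\bar q)/(1-\bar p)<\theta<1$. Let $\varphi$ be the probability law on $\mathbb Z$ for which $\varphi(k+1)/\varphi(k)$ equals $\rho^2$ if $k<0$ and $\theta$ if $k\ge0$. Define

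$$\pi_0(k)=\frac{\bar q\varphi(k)-\bar p\varphi(k+1)}{\bar q-\bar p},\qquad \pi_1(k)=\frac{(1-\bar p)\varphi(k+1)-(1-\bar q)\varphi(k)}{\bar q-\bar p}.$$

Both sum to one and lie between $c\varphi(k)$ and $C\varphi(k)$. They are therefore probability laws of finite entropy. They satisfy

$$(1-\bar p)\pi_0(k)+\bar p\,\pi_1(k)=\varphi(k),\qquad(1-\bar q)\pi_0(k)+\bar q\,\pi_1(k)=\varphi(k+1).\tag{5}$$

*Parameters.* Let $\eta_0>0$ be a small constant, fixed in Lemma 4, and let $m$ be a sufficiently large integer. Put

$$\delta=(1-q)^m,\qquad \varepsilon=(1-p)^m=\delta^\kappa=o(\delta),\qquad \eta=\eta_0\delta .$$

Let $L=m+\lceil2\eta^{-1}\ln(1/\varepsilon)\rceil$ and $U=2L+1$. Let $\nu$ be the law on $\{1,\dots,U\}$ with $\nu_j\propto e^{-\eta|j-L-1|}$. Then $\nu_j\le\varepsilon^2$ if $j\le m$ or $j>U-m$. The normalizing sum is at most $3/\eta$, and the mean of $|j-L-1|$ is at most $1/\eta$. So $\nu$ has entropy at most $\log_2(3e/\eta)$.

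Let $K_2$ and then $K_1$ be the least integers with

$$\theta^{K_2}\le\varepsilon\delta^2,\qquad\rho^{K_2-K_1}\le\varepsilon\delta^2 .\tag{6}$$

Both are $O(m)$. Let $\langle k\rangle$ be the point of $[-K_1,K_2]$ nearest to $k$. Put

$$\lambda_k=\varepsilon^2\rho^{-K_1-k},\qquad D=\big\lceil4/(\Delta^2\varepsilon\lambda_{K_2})\big\rceil .$$

Note that $q\lambda_k=p\lambda_{k+1}$ and $\lambda_{\langle k\rangle}\le\varepsilon^2$.

*The arrival process.* With probability $\varepsilon$, the profile is a special symbol $*$. Otherwise it is the *regular* profile $W=(J,\langle Z_0\rangle,\langle Z_1\rangle)$, where $J\sim\nu$, $Z_0\sim\pi_0$ and $Z_1\sim\pi_1$ are independent. Arrivals are independent given $W$. The launch has three parts.

1. A *prelude* of $O(1)$ slots, in which only the profile $*$ has arrivals. It is specified in Lemma 5.

2. *Frames* $u=1,\dots,U$. Each consists of one *probe* slot followed by a *body* of $D$ slots.
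   - A regular profile has arrivals only in the frames with $J\le u<J+m$. In such a frame, an agent is surely present at the probe. The *level* is $Z=Z_0$ if $u-J<i_0$ and $Z=Z_1$ otherwise. Each body slot has arrival probability $\lambda_{\langle Z\rangle}$.
   - The profile $*$ has an arrival in every body slot and at no probe $u>m$. Its arrival probabilities at the first $m$ probes are specified in Lemma 5.

3. A *finale* with one slot for each profile $w$. An agent is present in that slot exactly when $W=w$.

The entropy of $W$ is at most $\log_2(1/\delta)+O(1)$. The total length is $2^{O(m)}$.

Define

$$\gamma_u(k)=(1-\varepsilon)\sum_{i=0}^{\min(m,u)-1}\nu_{u-i}\,p(1-p)^i\,\pi_{\mathbf 1\{i\ge i_0\}}(k),$$

and define $\beta_u(k)$ in the same way with $q$ in place of $p$. Suppose that until the first purchase all probes are selective and all body slots are closed. Then $\gamma_u(k)$ and $\beta_u(k)$ are the probabilities, under $G$ and $B$, that $W$ is regular, the first purchase is at probe $u$, and the level in frame $u$ is $k$.

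**Lemma 4.** *If $\eta_0$ is small enough and $m$ is large enough, then:*

1. *For $m<u\le U$ and all $k$, we have $\gamma_u(k),\beta_u(k)\le C\nu_u\varphi(k)$ and*
$$1+c\delta\le\gamma_u(k+1)/\beta_u(k)\le1+C\delta .\tag{7}$$
2. *For $u\le m$, we have $\sum_k\beta_u(k)<\sum_k\gamma_u(k)\le\varepsilon^2$.*

*Proof.* For large $m$ we have $\eta m\le1$, so $|\nu_{u-i}/\nu_u-1|\le2\eta i$ in the sums above. Replacing $\nu_{u-i}/\nu_u$ by 1 therefore changes any partial sum of $(\nu_{u-i}/\nu_u)p(1-p)^i$ by at most $2\eta/q$. The same holds with $q$ in place of $p$. The $O(\cdot)$ constants below do not depend on $\eta_0$.

1) The weights $p(1-p)^i$ sum to $1-\bar p$ over $i<i_0$, and to $\bar p-\varepsilon$ over $i_0\le i<m$. The corresponding sums for $q$ are $1-\bar q$ and $\bar q-\delta$. By (5),

$$\frac{\gamma_u(k+1)}{(1-\varepsilon)\nu_u\varphi(k+1)}=1+O(\eta+\varepsilon),\qquad \frac{\beta_u(k)}{(1-\varepsilon)\nu_u\varphi(k+1)}=1-\delta\frac{\pi_1(k)}{\varphi(k+1)}+O(\eta).$$

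The ratio $\pi_1(k)/\varphi(k+1)$ lies between two positive constants. The claim follows because $\eta=\eta_0\delta$ and $\varepsilon=o(\delta)$.

2) The difference of the two sums, divided by $(1-\varepsilon)\nu_u$, is

$$(1-q)^u-(1-p)^u+O(\eta)\ge\Delta\delta-O(\eta)>0.$$

Also $\sum_k\gamma_u(k)\le\max_{j\le m}\nu_j\le\varepsilon^2$. □

The profile $*$ keeps the bodies closed until the first purchase. An agent who arrives in a body before then believes that she is probably in this profile, in which earlier agents have declined.

**Lemma 5.** *The prelude, and the arrival probabilities of $*$ at the first $m$ probes, can be chosen so that, as long as nobody has bought, every probe is selective and every body slot is closed.*

*Proof.* Let $g_*$ and $b_*$ be the probabilities, under $G$ and $B$, that $W=*$ and nobody has bought so far. Put $I_*=pg_*/(qb_*)$. Initially $I_*=\rho$. During the prelude, $I_*$ is the index of the empty history.

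Suppose $I_*>1$ in a prelude slot. Then an agent with the top signal buys. Since $g\le b$, no agent whose likelihood ratio is below 1 buys. Hence $x-y\ge\Delta$ and $y<1$. If the arrival probability is $t$, an empty slot multiplies $I_*$ by

$$(1-tx)/(1-ty)\le1-t\Delta .$$

This factor is strictly decreasing in $t$, so we can choose $t\in[1/2,1]$ such that the new $I_*$ is not exactly 1. After finitely many slots $I_*<1$, and we end the prelude. The prelude does not depend on $m$. So at its end, $I_*\le1-c$ and $b_*\ge c\varepsilon$.

We now use induction over the slots of the frames. So far, $*$ has taken part only in closed slots and in at most $m$ selective probes. These do not increase $I_*$, and each probe multiplies $b_*$ by at least $1-q$. Thus

$$qb_*-pg_*\ge c\,\varepsilon\delta>\varepsilon^2 .\tag{8}$$

*Body slots.* Regular profiles contribute at most $\varepsilon^2$ to $pg$. By (8), $pg<qb$, so the slot is closed.

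*Probes $u\le m$.* If $*$ arrives with probability $t$, the index is

$$\frac{\sum_k\gamma_u(k)+tpg_*}{\sum_k\beta_u(k)+tqb_*}.$$

By Lemma 4 and (8), this is above 1 at $t=0$ and below 1 at $t=1$. By continuity, some $t$ puts it in $(1,\Gamma)$.

*Probes $u>m$.* The index is $\sum_k\gamma_u(k)/\sum_k\beta_u(k)$, which lies in $(1,\Gamma)$ by (7). □

Next we show that no cascade is likely to start in the body that follows the first purchase.

**Lemma 6.** *In either state, the following event has probability $O(\varepsilon)$: the first purchase is at some probe $u>m$, and some slot in the body of frame $u$ is not selective.*

*Proof.* Fix $u>m$. A purchase at this probe rules out $*$. Let $Q_k$ be the law of i.i.d. slots with purchase probability $s_k=p\lambda_k$. For a finite record $z$, put

$$M_G(z)=\sum_k\gamma_u(k)Q_{\langle k\rangle}(z),\qquad M_B(z)=\sum_k\beta_u(k)Q_{\langle k\rangle+1}(z).$$

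Suppose the body begins with $z$ and all slots along $z$ are selective. Then $M_V(z)$ is the $\mathbb P_V$-probability of the whole history, since $q\lambda_k=s_{k+1}$. The index of the next body slot is $M_G(zY)/M_B(zY)$.

For $-K_1\le k<K_2$, pair term $k+1$ of $M_G$ with term $k$ of $M_B$. Both involve $Q_{k+1}$. The paired part of $M_B$ is

$$M(z)=\sum_{-K_1\le k<K_2}\beta_u(k)Q_{k+1}(z).$$

By (7), the paired part of $M_G$ lies between $(1+c\delta)M(z)$ and $(1+C\delta)M(z)$. Every paired term has purchase probability at least $s_{K_2}$.

Let $M_-$ be the sum of the unpaired terms of $M_G$ and $M_B$ with $k\le-K_1$. Let $M_+$ be the sum of those with $k\ge K_2$. Their purchase probabilities are at most $\rho^{K_1+K_2}s_{K_2}$ and $s_{K_2}$, respectively. Define the measure

$$\Xi=\rho^{K_1+K_2}M_-+M_+ .$$

By Lemma 4 and (6), its total mass is at most

$$C\nu_u\big(\rho^{K_1+K_2}\rho^{-2K_1}+\theta^{K_2}\big)\le C\nu_u\varepsilon\delta^2 .\tag{9}$$

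Call $z$ *balanced* if $\Xi(z)\le\delta^2M(z)$. For such $z$,

$$M_-(zY)+M_+(zY)\le s_{K_2}\Xi(z)\le\delta^2M(zY).$$

Therefore, for large $m$,

$$1<\frac{1+c\delta}{1+\delta^2}\le\frac{M_G(zY)}{M_B(zY)}\le1+C\delta+\delta^2<\Gamma .$$

By induction, the body is selective until its record first becomes unbalanced.

Consider the unbalanced records of length less than $D$ whose proper prefixes are all balanced. They form a prefix-free set. Each has probability

$$M_V(z)\le2M(z)+\Xi(z)\le3\delta^{-2}\Xi(z).$$

By (9), their total probability is at most $C\nu_u\varepsilon$. Summing over $u$ completes the proof. □

*Proof of Theorem 1, part 2.* Consider the following test, which uses $W$ and the history before the finale.

- If nobody has bought, guess $B$.
- If $W$ is regular and the first purchase was at a probe $u>m$, let $\lambda$ be the arrival probability of $W$ in the body of frame $u$. Guess $G$ exactly when that body has at least $D\lambda(p+q)/2$ purchases.
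- Otherwise guess arbitrarily.

Except with probability $\varepsilon+2m\varepsilon^2=O(\varepsilon)$, the profile is regular and $m<J\le U-m$. In that case, by Lemma 5, any first purchase before the finale is at a probe $u>m$. The test can then err in only three ways.

1. The item is good and all $m$ probe agents decline. This has probability at most $(1-p)^m=\varepsilon$.
2. The body after the first purchase is not selective throughout. By Lemma 6, this has probability $O(\varepsilon)$.
3. That body is selective throughout, but its count is on the wrong side of the threshold. Each such record has the same conditional probability as under i.i.d. purchases at rate $p\lambda$ in state $G$, or $q\lambda$ in state $B$. Chebyshev's inequality bounds the total by $4/(\Delta^2D\lambda)\le\varepsilon$.

So the test errs with probability $O(\varepsilon)$.

Exactly one agent arrives in the finale, and her slot tells her $W$. She could use the test, so her optimal action also errs with probability $O(\varepsilon)$. Let $\hat V=G$ if the finale contains a purchase, and $\hat V=B$ otherwise. This function of the public history records her action. By Lemma 2, the launch fails with probability $O(\varepsilon)=O(\delta^\kappa)$.

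Given $R$, take the largest $m$ for which the entropy bound $\log_2(1/\delta)+O(1)$ is at most $R$. Then $\delta\le C2^{-R}$, and the length is at most $2^{CR}$. For the bounded range of $R$ in which no sufficiently large $m$ exists, take $T=0$ and increase $C$. □

### C. A single wave of unknown pace

The launch above is tuned to the signal law. For the signals of [1], vanishing error needs no such tuning. It is enough that the size of an initial audience is roughly known, while its pace is very uncertain.

For an integer $j\ge2$, let $a_0=e^{-j^2}$ and $T=\lceil j^2/a_0\rceil$. Draw a pace $A$ with density proportional to $\alpha^{-1-1/j}$ on $[a_0,1]$. Given $A$, agents arrive independently with probability $A$ in the slots $n\le j^2/A$, and nobody else arrives up to slot $T$. We call this launch the *$j$-th wave*. It brings about $j^2$ agents.

**Theorem 3.** *For symmetric binary signals of any fixed accuracy $p\in(1/2,1)$, the probability that the $j$-th wave fails tends to $0$ as $j\to\infty$.*

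*Proof.* Write $p_G=p$, $p_B=q=1-p$ and $n_0=j^{-4}/a_0$. Let $j$ be large.

*Step 1: early slots are selective.* Consider a slot $n\le n_0$ that is preceded by $k$ purchases and by selective slots only. Suppose that either (i) $n<j^2$ and $k=0$, or (ii) $n\ge j^2$ and $k<j$. We claim that the slot is selective.

An arrival implies $A\le\bar a:=\min(1,j^2/n)$. Up to a common factor, $pg$ and $qb$ are the values, for $V=G$ and $V=B$, of

$$\int_{a_0}^{\bar a}(p_V\alpha)^{k+1}(1-p_V\alpha)^{n-1-k}\alpha^{-1-1/j}\,d\alpha .$$

Substituting $s=p_V\alpha$ gives

$$I=\rho^{1/j}\,\frac{\mathbb P[pa_0\le\xi\le p\bar a]}{\mathbb P[qa_0\le\xi\le q\bar a]},\qquad \xi\sim\mathrm{Beta}(k+1-1/j,\ n-k).$$

Since $\xi$ stochastically dominates $\mathrm{Beta}(1/2,n)$, we have $\mathbb P[\xi\le a_0]\le C\sqrt{na_0}\le Cj^{-2}$.

In case (i), $\xi$ is stochastically smaller than a uniform variable, so the denominator is at least $q-o(1)$. Also $I\le\rho<\Gamma$ by Lemma 1. In case (ii), $\mathbb E\xi\le j/n$, so $\mathbb P[\xi>q\bar a]\le1/(qj)$. The denominator is then $1-o(1)$, and $I\le1+o(1)<\Gamma$.

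In both cases the numerator is at least the denominator minus $\mathbb P[\xi\le a_0]$. Hence $I\ge\rho^{1/j}(1-O(j^{-2}))>1$, which proves the claim.

*Step 2: the record reveals $Ap_V$.* With probability tending to one, $j^6a_0\le A\le j^{-3}$. For such $A$, the probability of an arrival before slot $j^2$ is at most $1/j$.

Let $\tau_j$ be the slot of the $j$-th purchase. If all slots were selective and the wave never ended, $\tau_j$ would be a sum of $j$ independent geometric variables with parameter $Ap_V$. Chebyshev's inequality would give, uniformly in $A$,

$$\tau_j\,Ap_V/j\to1\quad\text{in probability.}\tag{10}$$

For $A$ in the above range, $j/(Ap_V)=o(\min(n_0,j^2/A))$. By Step 1, the actual process coincides with this idealized one up to $\tau_j$ with probability tending to one. So (10) holds for the actual process.

*Step 3: the end of the wave reveals $V$.* Call slot $n$ *late* if $j\tau_j/2<n\le T$. Whether $n$ is late is determined by $H_{n-1}$. By (10), the threshold $j\tau_j/2$ is asymptotic to $(j^2/A)/(2p_V)$, while the wave ends at $j^2/A$. Recall that $2q<1<2p$. With probability tending to one, there is therefore no late arrival under $B$, and there are at least $cj^2$ late arrivals under $G$.

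The number of arrivals in the wave has second moment $O(j^4)$. By the Cauchy–Schwarz inequality, the expected number of late arrivals under $B$ is $o(j^2)$.

An agent with signal $s$ declines only if $f_G(s)g\le f_B(s)b$. Hence $(1-x)g\le b$ at every history. Summing over the histories whose next slot is late gives

$$\mathbb E_G[\text{number of late refusals}]\le\mathbb E_B[\text{number of late arrivals}]=o(j^2).$$

By Markov's inequality, under $G$ some late agent buys with probability tending to one. Let $\hat V=G$ exactly when there is a late purchase. Then $\mathbb P[\hat V\ne V]\to0$, and Lemma 2 completes the proof. □

## V. Conclusions and Future Work

We have determined, up to constant factors, how much uncertainty about arrivals can help when only purchases are recorded and signals are finite and inconclusive. With $R$ bits of hidden traffic information, the least wrong cascade probability has order $2^{-\kappa R}$. Zero error is impossible, and positively dependent traffic cannot approach it. The gain depends on refusals being unrecorded: if all visits were public, their timing would be irrelevant and the classical cascade model would return.

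Our criterion concerns the long run, and agents who arrive during a launch may still act wrongly. Our launches are also not stationary, and they require the law of the traffic to be common knowledge. It remains open whether stationary arrivals can achieve vanishing error, what the best exponent is in terms of the launch length, and what replaces Theorem 1 for continuous bounded signals.
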